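# SHARP BIAS BOUNDS FOR SUBGROUP-EFFECTS MODELS WITH A MISSPECIFIED MEMBERSHIP MODEL

Claude

*Autonomous unpublished manuscript*

Subgroup-effects models combine normal subgroups of treatment effects with a multinomial logistic model for subgroup membership. Simulations have suggested that the estimated effects are insensitive to errors in the membership model. We determine how much of this robustness can be guaranteed for a binary treatment and a known number $K$ of subgroups. The subgroups have constant mean effects, fixed variances, proportions bounded away from zero, and gaps of common order $\tau\to\infty$. For normally distributed membership covariates, the worst-case asymptotic bias of the maximum likelihood estimates of the effects has exact order $\tau^{-1-2/N}(\log\tau)^{1/(2N)}$. Here $N=1$ for one covariate and $N=2^{K-1}-1$ for two or more. The lower bound holds at every solution of the likelihood equations near the truth, so better initial values cannot remove it. Without conditions on the covariates, the bias of the variances need not vanish at all. For two subgroups of equal size, the worst-case variance inflation factor tends to exactly 16. Omitting the membership model gives no asymptotic bias in any of these settings.

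*Key words and phrases.* EM algorithm, latent class regression, mixture of experts, model misspecification, subgroup analysis.

## 1. Introduction

Consider a randomized trial with outcomes $y_i$, treatment indicators $x_i\in\{0,1\}$ and baseline covariates $z_i\in\mathbb R^q$. Each subject has a latent label $\delta_i\in\{1,\ldots,K\}$, and

$$
y_i=\alpha+x_i\beta_i+\varepsilon_i,\qquad \beta_i\mid \delta_i=k\sim\mathcal N(\mu_k,\sigma_k^2),\qquad \varepsilon_i\sim\mathcal N(0,\sigma_\varepsilon^2). \tag{1.1}
$$

Zhou, Sun, Fu and Song (2022) complete (1.1) with a multinomial logistic model for $P(\delta_i=k\mid z_i)$. This gives the basic form of their subgroup-effects model (SGEM). Their procedure, HOSA, starts the EM algorithm from the result of a supervised clustering step. Their Theorems 2 and 3 state geometric convergence and asymptotic normality under a correct model.

The logistic form is chosen for convenience, so it matters whether these results survive when it is wrong. In their second simulation experiment, Zhou et al. compare correct, misspecified and absent membership models at two levels of subgroup separability. They find that the estimated effects change little. There is a natural reason to expect this. If the subgroup means are at least $\tau$ apart, the outcome alone reveals the label of a treated subject with error probability $e^{-c\tau^2}$. One might expect the influence of the membership model to be equally small.

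We show that this influence can be polynomially large, and we find its exact order. For normal covariates, the worst-case asymptotic bias of the subgroup effects is as follows.

| Membership covariates | $K=2$ | $K=3$ | $K=4$ |
|---|---|---|---|
| One | $\tau^{-3}(\log\tau)^{1/2}$ | $\tau^{-3}(\log\tau)^{1/2}$ | $\tau^{-3}(\log\tau)^{1/2}$ |
| Two or more | $\tau^{-3}(\log\tau)^{1/2}$ | $\tau^{-5/3}(\log\tau)^{1/6}$ | $\tau^{-9/7}(\log\tau)^{1/14}$ |

In the second row, the exponent approaches $-1$ exponentially fast in $K$. The order $\tau^{-1}$ is an upper bound for arbitrary covariates.

The model is a logistic-normal mixture (Shen and He (2015)) and a mixture of experts (Jordan and Jacobs (1994)). Parameter rates for such models are usually derived under a correct membership model; see, for example, Nguyen, Nguyen and Ho (2023). In latent class analysis it is well recognized that covariates can distort the fitted classes, and stepwise estimators are used to prevent this (Vermunt (2010), Asparouhov and Muthén (2014), Bakk and Kuha (2018)). For normal mixtures without covariates, Dwivedi et al. (2018) and Serov, Balanov and Bendory (2026) quantify the bias from other kinds of misspecification. We know of no earlier worst-case rate for a misspecified membership model.

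Our construction borrows from work on classification. Frei, Cao and Gu (2021) and Ji et al. (2022) balance the size of the coefficients against label noise in binary logistic regression. Diakonikolas et al. (2020) obtain lower bounds by placing label noise in the tails of the covariates. The closest result is that of Diakonikolas, Iakovidis and Ma (2026), who observe that decision lists force multiclass linear weights onto widely different scales. In dimension at least $K$, they show that angular accuracy $\eta$ requires weights of order at least $\eta^{-(K-1)}$, after normalization. We use the same kind of example with a different loss. For cross-entropy $\eta$, the required order is $\eta^{-(2^{K-1}-1)}$, already in dimension two, and we prove a matching upper bound.

The contributions are as follows.

(i) For covariates with a normal-type density, we give matching upper and lower bounds on the bias of the subgroup effects and variances, for every $K$ and $q$. The lower bound covers all solutions of the likelihood equations near the truth.

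(ii) For arbitrary covariates, we bound the variance inflation by the entropy of the subgroup proportions, with a sharp constant when $K=2$.

(iii) We show that a sequential logistic membership model satisfies the bound in the first row of the table for every $K$ and $q$.

Section 2 formulates the problem, and Section 3 describes the least favorable membership mechanism. Section 4 states the results, and Section 5 discusses them. The proofs are in the Appendix.

## 2. Formulation

### 2.1. *Subgroup-effects model with unrestricted membership*

Treatment is assigned independently of all other variables. The error $\varepsilon_i$ is independent of $(\beta_i,\delta_i,z_i)$, and $\beta_i$ is independent of $z_i$ given $\delta_i$. The outcome model (1.1) is therefore correct.

The likelihood of the control arm involves only $(\alpha,\sigma_\varepsilon^2)$. That of the treated arm involves only the membership model, the means $\alpha+\mu_k$ and the variances $v_k=\sigma_k^2+\sigma_\varepsilon^2$. We may thus take $\alpha=0$ and study a treated subject $(Y,Z,\delta)$. With stars denoting true values,

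$$
Y=\mu_\delta^*+\xi,\qquad \xi\mid(\delta,Z)\sim\mathcal N(0,v_\delta^*).
$$

The *membership mechanism* $z\mapsto P(\delta=\cdot\mid Z=z)$ is unrestricted. Write $\pi_k=P(\delta=k)$ and $H=-\sum_k\pi_k\log\pi_k$.

Let $\bar z=(1,z^T)^T$. The working membership model is

$$
g_k(z)=\frac{e^{\psi_k(z)}}{\sum_j e^{\psi_j(z)}},\qquad \psi_k(z)=w_k^T\bar z. \tag{2.1}
$$

We call $g=(g_1,\ldots,g_K)$ a *finite gate* and the $\psi_k$ its *scores*. Logistic coefficients can diverge, so we work with the set $\mathcal G$ of pointwise limits of sequences of finite gates.

### 2.2. *Maximum likelihood estimation*

Let $\theta=(\mu_k,v_k)_{k\le K}$, and let $\phi_k$ be the $\mathcal N(\mu_k,v_k)$ density. The population log-likelihood and the posterior probabilities are

$$
\ell(\theta,g)=\mathbb E\log\sum_k g_k(Z)\phi_k(Y),\qquad
\gamma_k=\frac{g_k(Z)\phi_k(Y)}{\sum_j g_j(Z)\phi_j(Y)}.
$$

A maximizer of $\ell$ over $\theta$ and $g\in\mathcal G$ is called *pseudo-true* (White (1982)). We impose only $v_k>0$. By Theorem 3, the constraint $v_k\ge\sigma_\varepsilon^2$ is inactive for large $\tau$ if the true $\sigma_k^2$ are positive.

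A pair $(\theta,g)$ with $g\in\mathcal G$ is *stationary* if, for all $k$,

$$
\mathbb E\,\gamma_k(Y-\mu_k)=0,\qquad
\mathbb E\,\gamma_k\{(Y-\mu_k)^2-v_k\}=0,\qquad
\mathbb E(\gamma_k-g_k)\bar Z=0. \tag{2.2}
$$

These are the likelihood equations. They hold at every interior fixed point of the population EM algorithm, however it was initialized. We measure errors by

$$
\Delta_\mu=\max_k|\mu_k-\mu_k^*|,\qquad \Delta_v=\max_k|v_k-v_k^*|,
$$

and write $\Theta_A=\{\theta:\Delta_\mu\le A,\ A^{-1}\le v_k\le A\text{ for all }k\}$.

If the covariates are omitted, the working model for $Y$ is a correctly specified normal mixture, and its pseudo-true value is the truth. Compare the marginalization property of Bandeen-Roche et al. (1997). All the bias below is thus caused by including (2.1).

## 3. Construction

Let $\tau$ be the smallest gap between the true means, and put

$$
N=\begin{cases}1,&q=1,\\ 2^{K-1}-1,&q\ge2,\end{cases}
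\qquad R=\sqrt{\log\tau},\qquad \rho=\Big(\frac{R}{\tau^2}\Big)^{1/N}. \tag{3.1}
$$

In this section $Z$ has a positive density.

### 3.1. *A decision list*

For $2\le k\le K$, let $h_k(z)=z_{\iota(k)}-t_k$. Here $\iota(k)=1$ if $q=1$ or $K-k$ is even, and $\iota(k)=2$ otherwise. Define

$$
d(z)=\max\{k\ge2:h_k(z)>0\},
$$

with $d(z)=1$ if there is no such $k$. Choose $t_K,t_{K-1},\ldots,t_2$ in turn so that $P\{d(Z)=k\}=1/K$ for every $k$. For $q\ge2$, this rule checks two markers alternately against decreasing thresholds.

The gate $g_k(z)=1\{d(z)=k\}$ agrees almost everywhere with an element of $\mathcal G$. To see this, take the scores $\psi_k=\sum_{j=2}^k n^jh_j$ and let $n\to\infty$.

### 3.2. *The least favorable mechanism*

Let $r=c_3R$ and $\epsilon=\kappa\rho/\tau^2$, where $c_3$ and $\kappa$ are small positive constants fixed in the proof. Choose a set $B\subset[r,2r]^q$ with $P(Z\in B)=\epsilon$. For large $\tau$, we have $d=K$ on $B$. Set

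$$
\delta=d(Z)\ \text{ if }Z\notin B,\qquad \delta=1\ \text{ if }Z\in B. \tag{3.2}
$$

Thus a few subjects have the covariates of the subgroup with the largest effect, but belong to the subgroup with the smallest.

The following informal calculation explains the rate. The gate overrules the outcome of a subject in $B$ once its coefficients reach order $\tau^2/R$. Keeping them below this level costs about $(R/\tau^2)^{1/N}=\rho$ in log-likelihood on the remaining subjects. Misassigning $B$ costs about $\epsilon\tau^2=\kappa\rho$, which is less. The misassigned subjects then shift a mean by about $\epsilon\tau$ and a variance by about $\epsilon\tau^2$.

The exponent $N$ comes from the points where one boundary of the list ends on another. Suppose the first boundary has slope $s$ and the second has slope $s'\gg s$. The fitted boundary is then wrong on a wedge of angle $s/s'$, at a loss of order $s$ per subject. Cross-entropy $\eta$ therefore requires $s'\gtrsim s^2/\eta$, and successive slopes are $\eta^{-1},\eta^{-3},\eta^{-7},\ldots$.

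## 4. Theoretical guarantees

We use two conditions.

(C1) The integers $K\ge2$ and $q\ge1$ and the variances $v_k^*>0$ are fixed. The means satisfy $\mu_1^*<\cdots<\mu_K^*$, with smallest gap $\tau$ and $\mu_K^*-\mu_1^*\le D_0\tau$ for a fixed $D_0$. Also $\min_k\pi_k\ge\pi_0$ for a fixed $\pi_0\in(0,1/K)$.

(C2) The vector $Z$ has a fixed density $p$ satisfying $a^{-1}e^{-a|z|^2}\le p(z)\le ae^{-|z|^2/a}$ for some $a\ge1$.

Every nondegenerate normal distribution satisfies (C2). Positive constants $c$ and $C$ may depend on the fixed quantities in these conditions and on $A$. They do not depend on $\tau$ or on the membership mechanism.

We first determine the cost of restricting the coefficients of a gate. Let

$$
\mathcal D(g,g')(z)=\max_k\log\{g_k(z)/g_k'(z)\}\ge0.
$$

**PROPOSITION 1.** *Assume* (C2). *For every $g\in\mathcal G$ and $u\ge2$, there is a finite gate $g'$ such that*

$$
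\mathbb E\,\mathcal D(g,g')(Z)\le C/u,\qquad
\max_k\{-\log g_k'(z)\}\le Cu^N\big(\sqrt{\log u}+|z|\big)\quad\text{for all }z. \tag{4.1}
$$

*If $q\ge2$, its coefficients can be taken to have norm at most $Cu^N$. This order is optimal: for $q\ge2$ and large $u$, every finite gate with $\mathbb E\{-\log g'_{d(Z)}(Z)\}\le1/u$ has $|w_K-w_{K-1}|\ge cu^N$.*

Theorem 1 gives the robustness that can be guaranteed.

**THEOREM 1.** *Assume* (C1) *and* (C2), *and let $\tau$ be sufficiently large. For every membership mechanism, pseudo-true pairs exist. After relabeling, each of them satisfies*

$$
\Delta_\mu\le C\rho/\tau,\qquad \Delta_v\le C\rho .
$$

Lemma 1 in the Appendix shows that pseudo-true pairs are stationary and lie in $\Theta_{A_0}\times\mathcal G$ for a constant $A_0$. The next theorem therefore shows that both bounds are sharp.

**THEOREM 2.** *Assume* (C1) *and* (C2), *and fix $A\ge A_0$. There are constants $c_3,\kappa,c>0$ such that the following holds for all sufficiently large $\tau$. Under mechanism* (3.2), *every stationary pair with $\theta\in\Theta_A$ satisfies*

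$$
\Delta_\mu\ge c\rho/\tau,\qquad \Delta_v\ge c\rho .
$$

For large $A$, a point outside $\Theta_A$ has $\Delta_\mu+\Delta_v$ bounded away from zero in any case. The population statements carry over to estimates from $n$ treated subjects.

**COROLLARY 1.** *In the setting of Theorem 2, fix $\tau$ and let $n\to\infty$. With probability one, the following holds for every sequence of points $\hat\theta_n\in\Theta_A$ and finite gates $\hat g_n$.*

(a) *If the sequence solves the sample version of* (2.2) *up to $o(1)$, then $\liminf\Delta_\mu(\hat\theta_n)\ge c\rho/\tau$ and $\liminf\Delta_v(\hat\theta_n)\ge c\rho$.*

(b) *If it maximizes the average log-likelihood over $\Theta_A$ and finite gates up to $o(1)$, then every limit point of $\hat\theta_n$ is pseudo-true. This part holds for every mechanism satisfying* (C1).

By part (a), the consistency of HOSA does not extend to misspecified membership models, however large the fixed separation is. Replacing its clustering step cannot help, even if the true labels are used to start the EM algorithm.

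The exponent in Theorem 1 is a feature of the multinomial form (2.1). Consider instead a sequential logistic model, with one binary logistic regression for $P(\delta=k\mid\delta\le k,Z)$ for each $k=2,\ldots,K$.

**COROLLARY 2.** *If* (2.1) *is replaced by the sequential logistic model and its pointwise limits, then Theorem 1 holds with $N=1$ for every $K$ and $q$.*

Finally, we remove (C2).

**THEOREM 3.** *Assume* (C1) *only. As $\tau\to\infty$, uniformly over the law of $(Z,\delta)$, every pseudo-true value satisfies, after relabeling,*

$$
\Delta_\mu\le C/\tau,\qquad v_k\ge v_k^*-o(1),\qquad \sum_k\pi_k\log(v_k/v_k^*)\le 2H+o(1).
$$

*For $K=2$, take suprema over all laws of $(Z,\delta)$ with given proportions $(\pi_1,\pi_2)$ and over their pseudo-true values. Then*

$$
\sup\frac{v_2}{v_2^*}\to e^{2H/\pi_2},\qquad
\sup\,\tau(\mu_2^*-\mu_2)\to\big(e^{2H/\pi_2}-1\big)v_2^*. \tag{4.2}
$$

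*Both limits are approached by a scalar covariate taking three values.*

For two subgroups of equal size, the limits are $16$ and $15v_2^*$. The fitted within-subgroup variability can thus remain badly wrong as the overlap between the subgroups disappears.

## 5. Discussion

A wrong membership model can be much worse than none. Large logistic coefficients give a few subjects such extreme prior odds that their outcomes are disregarded, and the likelihood can favor this. Both the simulation and the calcium supplementation analysis of Zhou et al. (2022) have dimensions for which $N=1$, the most favorable case. Our results do not contradict their numerical findings, which concern one particular misspecification. They show that the guarantee weakens sharply with three subgroups and two covariates.

Two precautions follow. Estimating the subgroup effects without membership covariates, as stepwise methods do, removes the asymptotic bias in model (1.1). If joint estimation is preferred, a sequential logistic model has a worst-case bias of smaller order than the multinomial model under (C2), whenever $K\ge3$ and $q\ge2$.

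The results have limits. They are worst-case statements for large separation, and the constants in Theorems 1 and 2 are not explicit. We take $K$ as known and do not treat continuous exposures, baseline adjustment or covariate-dependent subgroup means. The constant in Theorem 3 is shown to be sharp only for $K=2$.

## APPENDIX: PROOFS

### A.1. *Preliminaries*

Throughout, $\tau$ is large. Choose $C_0$ so that

$$
\mathcal E=\{|\xi|\le C_0R,\ |Z|\le C_0R\}
$$

has $P(\mathcal E^c)\le\tau^{-40}$. When (C2) is not assumed, the restriction on $Z$ is omitted. By the Cauchy–Schwarz inequality, a fixed polynomial in the restricted variables contributes $O(\tau^{-20})$ to an expectation on $\mathcal E^c$.

For $\theta\in\Theta_A$, on $\mathcal E$,

$$
c_1\tau^2\le\log\{\phi_\delta(Y)/\phi_j(Y)\}\le C_1\tau^2\qquad(j\ne\delta). \tag{A.1}
$$

Consequently, on $\mathcal E$,

$$
g_\delta(Z)\ge e^{-c_1\tau^2/2}\quad\Longrightarrow\quad 1-\gamma_\delta\le e^{-c_1\tau^2/2}. \tag{A.2}
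$$

Every sequence of linear functionals has a subsequence that converges pointwise in $[-\infty,\infty]$. This is clear if a subsequence is bounded. Otherwise, take a limiting direction; the functionals diverge off its orthogonal hyperplane, and induction on the dimension applies on that hyperplane. Since $g_k=1/\sum_je^{\psi_j-\psi_k}$, every sequence of finite gates has a pointwise convergent subsequence.

**LEMMA 1.** *Under* (C1), *pseudo-true pairs exist and, after relabeling, have $\theta\in\Theta_{A_0}$ for a constant $A_0$. They satisfy the first two equations in* (2.2), *and also the third if $\mathbb E|Z|<\infty$.*

*Proof.* Put $\ell_0=\mathbb E\log\phi^*_\delta(Y)$, where $\phi_k^*$ is the true component density. The true $\theta$ and the constant gate $(\pi_k)$ give

$$
\sup\ell\ge\ell_0-H. \tag{A.3}
$$

Suppose $\ell(\theta,g)\ge\ell_0-H-1$, and let $U=\log\max_k\phi_k(Y)$. Then $\mathbb EU\ge-C$. Since $\phi_k(y)\le1/|y-\mu_k|$, we have $\mathbb E(U_+\mid\delta=j)\le C$. Hence also $\mathbb E(U_-\mid\delta=j)\le C$.

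By Markov's inequality, for each $j$ there is a $k$ such that

$$
\{y:|y-\mu_j^*|\le C,\ \phi_k(y)\ge1/C\}
$$

has $\mathcal N(\mu_j^*,v_j^*)$-probability at least $1/(2K)$. Its length is then at least $c$. This forces $A_0^{-1}\le v_k\le A_0$ and $|\mu_k-\mu_j^*|\le A_0$ for some constant $A_0$. Different $j$ give different $k$ when $\tau>2A_0$.

The quantity $\log\sum_kg_k\phi_k$ lies between the smallest and largest $\log\phi_k$. By dominated convergence, finite gates give the same supremum as $\mathcal G$, and a subsequential limit of a maximizing sequence attains it. Differentiation in $\theta$ gives the first two equations. For the third, multiply $g_k$ by $e^{tb^T\bar z}$ and renormalize. The result stays in $\mathcal G$, so the derivative at $t=0$ vanishes for every $b$. ∎

Define the misassigned masses

$$
m_{jk}=\mathbb E(\gamma_k;\delta=j),\qquad m_k=\sum_{j\ne k}m_{jk},\qquad m=\sum_km_k=\mathbb E(1-\gamma_\delta).
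$$

Let $\tilde\pi_k=\mathbb E\gamma_k=\pi_k+O(m)$ and $T_k=\mathbb E[\{\gamma_k-1(\delta=k)\}\xi]$.

**LEMMA 2.** *Assume* (C1). *If $\theta\in\Theta_A$ and the first two equations in* (2.2) *hold, then $m\le C\tau^{-2}$, $T_k=O(Rm+\tau^{-20})$, and*

$$
\tilde\pi_k(\mu_k-\mu_k^*)=\sum_jm_{jk}(\mu_j^*-\mu_k^*)+T_k, \tag{A.4}
$$

$$
\tilde\pi_k(v_k-v_k^*)=\sum_jm_{jk}(\mu_j^*-\mu_k^*)^2+O(\tau Rm+\tau^{-19}). \tag{A.5}
$$

*Proof.* We have $A\ge\mathbb E\gamma_k(Y-\mu_k)^2\ge(\tau/2)^2(m_k-\tau^{-40})$, which bounds $m$. The bound on $T_k$ follows from $|\gamma_k-1(\delta=k)|\le1-\gamma_\delta$. Equation (A.4) is the first equation in (2.2), rewritten using $\mathbb E(\xi\mid\delta)=0$. Together, the first two equations give

$$
\begin{aligned}
\tilde\pi_k\{v_k-v_k^*+(\mu_k-\mu_k^*)^2\}
={}&\mathbb E\gamma_k(\mu_\delta^*-\mu_k^*)^2+2\mathbb E\gamma_k(\mu_\delta^*-\mu_k^*)\xi\\
&+\mathbb E\{\gamma_k-1(\delta=k)\}(\xi^2-v_k^*).
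\end{aligned}
$$

The last two terms are $O(\tau Rm+\tau^{-19})$. By (A.4), $(\mu_k-\mu_k^*)^2\le C(\tau^2m^2+\tau^{-40})\le C(m+\tau^{-40})$. ∎

### A.2. *Proof of the upper bound in Proposition 1*

The quantity $\mathcal D$ satisfies the triangle inequality. We modify a finite gate in several steps and add their *costs* $\mathbb E\mathcal D$. If a step decreases no score at a point $z$, then at that point

$$
\mathcal D(g,g')\le\log\Big(\sum_ke^{\psi_k'}\Big/\sum_ke^{\psi_k}\Big). \tag{A.6}
$$

Adding the same function to all scores leaves a gate unchanged.

*Case $q\ge2$.* The direction $\bar Z/|\bar Z|$ has density $p(z)|\bar z|^{q+1}$ on the upper unit hemisphere. By (C2), $p(z)|\bar z|^{q+2}$ is bounded. Hence, for every unit vector $b$ and every $t>0$,

$$
\mathbb E\big(|\bar Z|;\ |b^T\bar Z|\le t|\bar Z|\big)\le Ct.
$$

Also $\log(1+e^{\lambda x})\le\lambda\log(1+e^x)$ for $\lambda\ge1$. Apply this with $\lambda=|\bar Z|$. For any $\varrho\ge0$ and any vector $b$ with $|b|\ge S$, we obtain

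$$
\mathbb E\log\big(1+e^{\varrho|\bar Z|-|b^T\bar Z|}\big)
\le C\int_0^\infty\log(1+e^{\varrho-St})\,dt
\le \frac{C(1+\varrho)^2}{S}. \tag{A.7}
$$

We maintain a partition of the labels into blocks. Each block $J$ has a representative label, whose coefficient vector is denoted by $W_J$. For $k\in J$ we have $w_k=W_J+o_k$ with $|o_k|\le\varrho$. Initially the blocks are singletons and $\varrho=0$.

In each round, put $S=u(1+\varrho)^2$. If the smallest distance between the $W_J$ exceeds $S$, multiply all $W_J$ by the factor $t<1$ that makes it equal to $S$. Keep the offsets $o_k$ unchanged.

To bound the cost, fix $z$ and let $J_*$ maximize $W_J^T\bar z$. Subtract $W_{J_*}^T\bar z$ from the old scores and $tW_{J_*}^T\bar z$ from the new ones. The scores in $J_*$ are then unchanged, one of them is zero, and no other score decreases. By (A.6),

$$
\mathcal D\le\log\Big[1+K\sum_{J\ne J_*}\exp\big\{\varrho|\bar z|-t|(W_J-W_{J_*})^T\bar z|\big\}\Big].
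$$

Use $\log(1+\sum x_i)\le\sum\log(1+x_i)$, sum over all pairs of blocks, and apply (A.7). The cost is at most $C/u$.

Now merge two blocks whose representatives are within distance $S$, retaining one representative. The new radius $\varrho'=\varrho+S$ satisfies $1+\varrho'\le2u(1+\varrho)^2$. After $K-1$ rounds one block remains, with

$$
1+\varrho\le(2u)^{2^{K-1}-1}.
$$

Subtracting its representative from all coefficient vectors proves the claim.

*Case $q=1$.* Order the scores by slope. Suppose the slopes of $\psi_j$ and $\psi_{j+1}$ differ by $S>u$. The function $\max_{k>j}\psi_k-\max_{k\le j}\psi_k$ has slope at least $S$, so it has a unique zero $z_0$. Subtract $(S-u)(z-z_0)$ from each $\psi_k$ with $k>j$. This reduces the gap to $u$ and preserves the other gaps.

For $z<z_0$, the changed scores increase but remain at most $\max_{k\le j}\psi_k-u|z-z_0|$. Thus $\mathcal D\le\log(1+Ke^{-u|z-z_0|})$. The case $z>z_0$ is symmetric. Since $p$ is bounded, the cost is at most $C/u$.

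After treating every gap, subtract from all scores the one with the largest intercept. One score is now zero, all intercepts are nonpositive, and all slopes are at most $Ku$ in absolute value. Raise each intercept below $-T$ to $-T$, where $T=2C_2Ku\sqrt{\log u}$. By (A.6), the cost is at most

$$
\mathbb E\log(1+Ke^{Ku|Z|-T})
\le Ke^{-T/2}+\mathbb E\big\{\log(1+K)+Ku|Z|;\ |Z|>C_2\sqrt{\log u}\big\}.
$$

This is at most $C/u$ if $C_2$ is large. The resulting gate satisfies (4.1).

*Limits of gates.* In both cases the new coefficients lie in a bounded set depending only on $u$. For $g\in\mathcal G$, apply the construction to finite gates converging to $g$, take a convergent subsequence of the new coefficients, and use Fatou's lemma. ∎

### A.3. *Proofs of Theorem 1 and Corollary 2*

Let $(\theta,g)$ be pseudo-true, so that $\theta\in\Theta_{A_0}$ by Lemma 1. Apply Proposition 1 with $u=c_2/\rho$. Then $u^N=c_2^N\tau^2/R$. For small $c_2$, (4.1) gives $-\log g_k'(Z)\le c_1\tau^2/4$ on $\mathcal E$, for all $k$.

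Write $f=\sum_kg_k\phi_k$ and $f'=\sum_kg_k'\phi_k$, and let

$$
F=\mathcal E\cap\{g_\delta(Z)<e^{-c_1\tau^2/2}\}.
$$

On $F$, (A.1) gives $f\le2e^{-c_1\tau^2/2}\phi_\delta$, while $f'\ge e^{-c_1\tau^2/4}\phi_\delta$. Everywhere, $\log(f'/f)\ge-\mathcal D(g,g')$. Therefore

$$
0\ge\ell(\theta,g')-\ell(\theta,g)\ge(c_1\tau^2/4-\log2)P(F)-C\rho .
$$

So $P(F)\le C\rho/\tau^2$, and (A.2) yields $m\le C\rho/\tau^2$. Equations (A.4) and (A.5) prove Theorem 1.

This argument uses three properties of the family of gates: it contains the constant gates, sequences have pointwise convergent subsequences, and (4.1) holds. The sequential model has the first two, under any relabeling. Its probabilities are products of binary logistic probabilities. Applying Proposition 1 with $K=2$ to each factor and adding logarithms gives (4.1) with $N=1$. This proves Corollary 2. ∎

### A.4. *Gates that fit the decision list*

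For $L\ge1$, define the truncated cross-entropy

$$
\eta_L=\eta_L(g)=\mathbb E\min\{L,-\log g_{d(Z)}(Z)\}.
$$

**LEMMA 3.** *Assume* (C2). *There are $\eta_0,r_0>0$ such that every $g\in\mathcal G$ with $\eta_1<\eta_0$ has an associated number $s\in[1,\infty]$ with the properties below. For a finite gate, $s$ is the coefficient of $z_1$ in $\psi_K-\psi_{K-1}$.*

(a) *For $r\ge r_0$, $1-g_K\le Ke^{-sr/2}$ on $[r,2r]^q$.*

(b) *If $s<\infty$, then $-\log g_{d(z)}(z)\le\log K+C\eta_1s|\bar z|$. This holds for all $z$ if $q\ge2$, and on $\{d=K\}$ if $q=1$.*

(c) *If $q\ge2$, then $s\ge c\min(\eta_L^{-N},L)$ for every $L\ge1$.*

(d) *If $q=1$, then $g_K$ is nondecreasing and $\mathbb E[\{1(d(Z)=K)-g_K(Z)\}h_K(Z)]\ge c/s^2$.*

*Proof.* It suffices to treat finite gates. The expectations involved are continuous under pointwise convergence, so the general case follows along a subsequence on which $s$ converges in $[1,\infty]$.

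*One boundary.* Suppose a fixed cube is bisected by $\{h_k=0\}$, with $d=k$ on the positive half and $d=j$ on the other. Write

$$
\psi_k-\psi_j=\sigma h_k+\omega,
$$

where the affine function $\omega$ does not involve $z_{\iota(k)}$. Let $\|\omega\|$ be the norm of its coefficients and $\varrho=1+\|\omega\|$.

On each segment of the cube normal to the boundary, $\omega$ is constant. On the half of the segment where $h_k$ and $\omega$ have opposite signs (either half if $\omega=0$),

$$
-\log g_d\ge\log\big(1+e^{|\omega|-\sigma|h_k|}\big).
$$

The density $p$ is bounded below on the cube, so $\sigma\le0$ is impossible for small $\eta_0$. For $\sigma>0$, the right side is at least $c(1+|\omega|)$ when $|h_k|\le(1+|\omega|)/(2\sigma)$. Moreover, $|\omega|\ge c\|\omega\|$ on a fixed fraction of the segments. Hence

$$
\eta_L\ge c\min(1,\varrho/\sigma)\min(\varrho,L).
$$

Taking first $L=1$, with $\eta_0$ small, and then general $L$, we find

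$$
\varrho\le C\eta_1\sigma,\qquad \sigma\ge c\,\varrho\min(\varrho,L)/\eta_L. \tag{A.8}
$$

*Adjacent labels.* Such a cube exists for every pair $(k,k-1)$. For $q=1$ this is clear. For $q\ge2$ we have $t_k<t_{k+2}$, since label $k$ has positive probability. Center the cube at a point with $z_{\iota(k)}=t_k$ whose other marker lies in $(t_{k-1},t_{k+1})$, where $t_1=-\infty$ and $t_{K+1}=\infty$. Thus

$$
\psi_k-\psi_{k-1}=s_kh_k+\omega_k,
$$

and $(s_k,\omega_k)$ satisfies (A.8). Put $s=s_K$. For small $\eta_0$, we have $s\ge1$, and each of these differences is at least $s_kr/2$ on $[r,2r]^q$ when $r\ge r_0$. Summing them proves (a).

*Case $q\ge2$.* For $k\ge3$, a cube also exists for the pair $(k,k-2)$: take the other marker below $t_{k-1}$. So $\psi_k-\psi_{k-2}=s_k'h_k+\omega_k'$, and $(s_k',\omega_k')$ satisfies (A.8). Subtraction gives

$$
s_{k-1}h_{k-1}+\omega_{k-1}=(s_k'-s_k)h_k+\omega_k'-\omega_k .
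$$

Comparing the coefficients of the two markers yields

$$
s_{k-1}\le\|\omega_k\|+\|\omega_k'\|\le C\eta_1(s_k+s_k'),\qquad
|s_k'-s_k|\le\|\omega_{k-1}\|\le C\eta_1s_{k-1}.
$$

For small $\eta_0$, it follows that $s_k'\le2s_k$ and $s_{k-1}\le C\eta_1s_k\le s_k$.

Consequently, up to affine functions of norm $O(\eta_1s)$, the differences $\psi_k-\psi_1$ are zero for $k<K$ and equal $sh_K$ for $k=K$. Since $h_K>0$ exactly when $d=K$, this proves (b).

One of $\|\omega_k\|$ and $\|\omega_k'\|$ is at least $s_{k-1}/2$. By (A.8),

$$
s_2\ge c/\eta_L,\qquad s_k\ge c\,s_{k-1}\min(s_{k-1},L)/\eta_L\quad(k\ge3).
$$

If $s\le L$, then all $s_k\le L$, and induction gives $s_k\ge c\eta_L^{-(2^{k-1}-1)}$. This proves (c).

*Case $q=1$.* All $s_k$ are positive, so $\psi_K$ has the largest slope and $g_K$ is nondecreasing. The $\omega_k$ are constants with $|\omega_k|\le C\eta_1s_k$. Hence, for a fixed small $b>0$, we have $\psi_{K-1}=\max_{j<K}\psi_j$ on $\{z\ge t_K-b\}$. On this set,

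$$
K^{-1}e^{sh_K+\omega_K}\le\frac{g_K}{1-g_K}\le e^{sh_K+\omega_K}.
$$

This proves (b). Also $1/s\le b$ for small $\eta_0$. If $\omega_K\le0$, then $1-g_K\ge c$ on $\{0<h_K<1/s\}$. If $\omega_K>0$, then $g_K\ge c$ on $\{-1/s<h_K<0\}$. The integrand in (d) is nonnegative everywhere, so (d) follows. ∎

Letting $L\to\infty$ in (c) proves the lower bound in Proposition 1.

### A.5. *Proof of Theorem 2*

Take $c_3=(4aq)^{-1/2}$. By (C2), $P(Z\in[r,2r]^q)\ge1/\tau>\epsilon$, so the set $B$ exists. The proportions under (3.2) satisfy (C1) for large $\tau$. Fix a stationary pair with $\theta\in\Theta_A$. In Steps 1–3, the constants $c$ and $C$ do not depend on $\kappa\in(0,1)$.

*Step 1: A cross-entropy bound.* We claim that, for every finite gate $g'$,

$$
\mathbb E\sum_k\gamma_k(-\log g_k)\le\mathbb E\sum_k\gamma_k(-\log g_k'), \tag{A.9}
$$

where $0\log0=0$.

Represent $g$ as a limit of finite gates. Pass to a subsequence on which each $w_j-w_k$ either converges or diverges in a limiting direction. Convergence of $w_j-w_k$ is an equivalence relation on the labels. Off finitely many hyperplanes, the set $\{k:g_k(z)>0\}$ is one equivalence class. On that class,

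$$
-\log g_k(z)=\Lambda(z)-o_k^T\bar z,
$$

where $\Lambda$ does not depend on $k$, and $o_k$ is the limiting offset of $w_k$ from a fixed representative of its class.

Both $\gamma$ and $g$ sum to one, and $\gamma_k=0$ wherever $g_k=0$. By the third equation in (2.2), replacing the weights $\gamma_k$ by $g_k$ changes neither side of (A.9). After this replacement, (A.9) is Gibbs' inequality.

Put $\tilde m=\mathbb E(1-\gamma_{d(Z)})$. By Lemma 2, $\tilde m\le m+\epsilon\le C\tau^{-2}$. Let $g'$ be obtained by applying Proposition 1 to the gate $1\{d(z)=k\}$. Use (A.9) and the inequality $\min(L,x)\le\gamma_dx+L(1-\gamma_d)$ for $x\ge0$. For $2\le u\le\tau^{3/N}$, this gives

$$
\eta_L\le L\tilde m+C/u+Cu^N(R\tilde m+\tau^{-20}). \tag{A.10}
$$

With $L=1$ and $u=\tau^{1/N}$, we get $\eta_1\to0$ uniformly. Thus Lemma 3 applies. Let $M=4C_1/c_3$. We show next that

$$
m_K\ge\epsilon/2. \tag{A.11}
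$$

*Step 2: The case $s\ge M\tau^2/R$.* By Lemma 3(a), $1-g_K\le Ke^{-2C_1\tau^2}$ on $B$. By (A.1), on $\mathcal E\cap\{Z\in B\}$,

$$
1-\gamma_K\le e^{C_1\tau^2}(1-g_K)/g_K\to0.
$$

These subjects have $\delta=1$, so (A.11) holds.

*Step 3: The case $s<M\tau^2/R$.* On $\mathcal E$, the bound in Lemma 3(b) is $o(\tau^2)$.

Suppose $q\ge2$. By (A.2), $1-\gamma_{d(Z)}$ is exponentially small on $\mathcal E\cap\{Z\notin B\}$. Hence $\tilde m\le2\epsilon$. In (A.10), take $L=\tau^2$ and $u=\kappa^{-1/(N+1)}/\rho$. Since $\rho^N=R/\tau^2$, we obtain $\eta_L\le C\kappa^{1/(N+1)}\rho$. Lemma 3(c) then gives

$$
s\ge c\min\{\kappa^{-N/(N+1)}\tau^2/R,\ \tau^2\}.
$$

For small $\kappa$ and large $\tau$, this exceeds $M\tau^2/R$, a contradiction.

Suppose $q=1$. Now (A.2) gives $\mathbb E(1-\gamma_K;\delta=K)\le2\tau^{-40}$. Hence

$$
\mathbb E|1(d(Z)=K)-\gamma_K|\le m_K+\epsilon+2\tau^{-40}.
$$

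By the third equation in (2.2), we may replace $g_K$ by $\gamma_K$ in Lemma 3(d). Therefore

$$
\frac{cR^2}{M^2\tau^4}\le CR(m_K+\epsilon)+O(\tau^{-20}).
$$

Here $\epsilon=\kappa R/\tau^4$. For small $\kappa$, it follows that $m_K\ge\epsilon$. This completes the proof of (A.11), and $\kappa$ is now fixed.

*Step 4: The bias.* Summing (A.5) over $k$ gives

$$
\Delta_v\ge\tau^2m/2-C\tau^{-19}\ge c\rho.
$$

Since $\mu_K^*$ is the largest mean, (A.4) gives

$$
\Delta_\mu\ge\tau m_K-|T_K|. \tag{A.12}
$$

Three cases cover all values of $(K,q)$.

If $q\ge2$ and $K\ge3$, then $\rho\ge\tau^{-2/3}$. So $|T_K|\le CR\tau^{-2}=o(\rho/\tau)$, and (A.11) and (A.12) give the result.

If $K=2$, use (A.4) for both labels:

$$
\Delta_\mu\ge\tilde\pi_1(\mu_1-\mu_1^*)+\tilde\pi_2(\mu_2^*-\mu_2)=\tau m+O(Rm+\tau^{-20})\ge c\rho/\tau .
$$

If $q=1$, let $V=\{z>t_K:g_K(z)<e^{-c_1\tau^2/2}\}$. Because $\mathbb E(\xi\mid\delta,Z)=0$,

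$$
T_K=\mathbb E[\{\gamma_K-1(\delta=K,Z\notin V)\}\xi].
$$

By (A.2),

$$
|T_K|\le CR\{m_K+\mathbb E(\gamma_K;\delta=K,Z\in V)\}+O(\tau^{-20}).
$$

If $V$ is nonempty, monotonicity gives $g_K\le e^{-c_1\tau^2/2}$ on $\{z\le t_K\}$. The equation $\mathbb E(\gamma_K-g_K)=0$ then yields

$$
\mathbb E(\gamma_K-g_K;\delta=K)\le\mathbb E(g_K;\delta\ne K)\le\epsilon+e^{-c_1\tau^2/2}.
$$

On $\mathcal E\cap\{\delta=K\}$, (A.1) implies $\gamma_K\ge g_K$. It follows that $\mathbb E(\gamma_K;\delta=K,Z\in V)\le\epsilon+O(\tau^{-40})$, which is also true if $V$ is empty. Thus $|T_K|\le CRm_K+O(\tau^{-20})$, and (A.11) and (A.12) finish the proof. ∎

### A.6. *Proof of Corollary 1*

We use the preservation theorem of van der Vaart and Wellner (2000). It states that a continuous function of finitely many Glivenko–Cantelli classes is Glivenko–Cantelli if the resulting class has an integrable envelope.

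Each $g_k$ and $\gamma_k$ is a continuous function of $K-1$ logistic transforms of polynomials in $(y,z)$ of degree at most two. These transforms range over bounded VC-subgraph classes. The estimating functions in (2.2) and the log-likelihood are continuous functions of these quantities and of polynomials with bounded coefficients. They have integrable envelopes on $\Theta_A$. Their sample averages therefore converge uniformly, almost surely.

From any subsequence of $(\hat\theta_n,\hat g_n)$, extract a further one on which $\hat\theta_n$ converges and $\hat g_n$ converges pointwise. By dominated convergence, the limit is stationary in case (a). In case (b), it maximizes $\ell$ over $\Theta_A\times\mathcal G$ and is pseudo-true by Lemma 1. Theorem 2 completes the proof. ∎

### A.7. *Proof of Theorem 3*

Lemmas 1 and 2 give $m\le C\tau^{-2}$, $\Delta_\mu\le C/\tau$ and $v_k\ge v_k^*-o(1)$. Let $\mathrm{KL}=\sum_k\gamma_k\log(\gamma_k/g_k)\ge0$. The usual EM decomposition is

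$$
\log\sum_kg_k\phi_k=\sum_k\gamma_k\log\phi_k-\mathrm{KL}.
$$

Take expectations and use the second equation in (2.2), together with $\tilde\pi_k=\pi_k+o(1)$. This gives

$$
\tfrac12\sum_k\pi_k\log(v_k/v_k^*)+\mathbb E\,\mathrm{KL}=\ell_0-\sup\ell+o(1). \tag{A.13}
$$

The entropy bound follows from (A.3).

For $K=2$, (A.4) and (A.5) show that

$$
\tau(\mu_2^*-\mu_2)=\tau^2m_{12}/\pi_2+o(1)=v_2-v_2^*+o(1). \tag{A.14}
$$

Together with $v_1\ge v_1^*-o(1)$, this proves the upper bounds in (4.2).

For the lower bounds, fix $1<\lambda<e^{2H/\pi_2}$ and put $\epsilon'=(\lambda-1)\pi_2v_2^*/\tau^2$. Let

$$
(Z,\delta)=(-1,1),\quad(1,2),\quad(\tau^3,1)
$$

with probabilities $\pi_1-\epsilon'$, $\pi_2$ and $\epsilon'$, respectively. Any further coordinates of $Z$ are zero.

The conditional variance of $Y$ given $Z>0$ tends to $\lambda v_2^*$. Using the gate $g_2=1(z>0)$ and the conditional means and variances gives

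$$
\sup\ell\ge\ell_0-\tfrac12\pi_2\log\lambda-o(1).
$$

By (A.13), pseudo-true pairs satisfy $\limsup\mathbb E\,\mathrm{KL}<H$.

Consider a subsequence on which $g_2(-1)\to p_-$ and $g_2(1)\to p_+$. Since $m\to0$, convexity and lower semicontinuity of the Kullback–Leibler divergence give

$$
\liminf\mathbb E\,\mathrm{KL}\ge-\pi_1\log(1-p_-)-\pi_2\log p_+ .
$$

The right side is at least $H$ if $p_+\le p_-$. Hence $g_2(1)-g_2(-1)\ge c_\lambda>0$ for large $\tau$.

Finite gates approximating $g$ therefore have a logit whose slope is bounded below by a positive constant and whose value at $1$ is bounded below. Thus $1-g_2(\tau^3)\le e^{-c_\lambda'\tau^3}$ for some $c_\lambda'>0$. By (A.1), $m_{12}\ge(1-o(1))\epsilon'$. Equation (A.14) now gives

$$
v_2\ge\lambda v_2^*-o(1),\qquad \tau(\mu_2^*-\mu_2)\ge(\lambda-1)v_2^*-o(1).
$$

Letting $\lambda\uparrow e^{2H/\pi_2}$ proves (4.2). ∎
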